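# Random-Level Sampling: Hierarchy Recovery from Graded Pairwise Supervision by One Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise grade can record how long two samples stay together in a hierarchy. The main theorem of Graded DualPair (GDP) gives conditions under which fitting such grades with a weighted sum of soft co-assignments recovers every level. Its proof rounds each level, propagates the rounding errors, and compares weighted sums in a descending induction. We give a simpler proof of the full theorem. Reading the grade breakpoints as the distribution function of a random level turns the grade, the fitted relation, and the assignment error into probabilities in one experiment. All the estimates then reduce to one union bound at the finest incorrect level. The argument also gives a recovery condition with no assumption of decisive assignments, provided no true cluster is a singleton.

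## 1 Introduction

Constrained clustering infers partitions from judgments about a sparse set of pairs. When the target is a hierarchy, one graded judgment can describe a pair at every resolution. GDP-Hier (Anonymous, 2026) learns a soft assignment at each resolution and fits these grades with a weighted sum of co-assignments. Theorem 5.4 of that paper, its main result, gives sufficient conditions for the argmax labels to recover the hierarchy.

The difficulty is that errors at different levels can cancel. Take two equally weighted levels and a pair that shares only its coarse cluster. A prediction that splits the pair at the coarse level and joins it at the fine level is wrong twice, yet it fits the grade $1/2$ exactly. Soft assignments add a further error at every level.

We handle all levels of soft error together by *random-level sampling*: choose a level at random, and let each sample draw a label from its assignment there. The fitted relation is the probability that two draws coincide. For that to happen, either the two argmax labels agree or one of the draws misses its argmax. This observation supplies the only estimate the proof needs.

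Our contributions are: (i) a self-contained proof of the recovery theorem, with its original hypotheses and constants, that needs no levelwise rounding estimates and no rounded composite relation; (ii) a corollary in which decisiveness follows from the fit and need not be assumed.

## 2 Related work

**Recovery from pairwise supervision.** The closest work is Anonymous (2026, Appendix A.6), which contains the only earlier proof of the theorem known to us. We keep two of its ideas: working from fine levels to coarse ones, and combining connectivity with a count of nonempty clusters. Our choice of the finest incorrect level is the minimal-counterexample form of its induction. For a single partition, Sadeghi & Armanfard (2024) bound the inner product of concentrated assignments with different labels, and Nguyen et al. (2023) study identifiability of memberships. Our contribution is to replace the quantitative part of the hierarchical argument with one inclusion of events.

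**Similarities as probabilities.** Hsu et al. (2019) read the inner product of two assignments as a co-assignment probability. Drawing labels from fractional assignments is standard in randomized rounding (Kleinberg & Tardos, 2002), and representing similarities as collision probabilities underlies locality-sensitive hashing (Charikar, 2002). We borrow this viewpoint and randomize the level as well as the labels. No result from these works is used.

**Order-constrained relations.** The other theorem of the GDP paper, its Theorem 5.2, shows that a hinge-penalized least-squares solution tends to an order-constrained projection. This is the setting of nearly isotonic regression (Tibshirani et al., 2011), where exact agreement at a finite penalty is already known (Chatterjee & Ghoshal, 2026, Lemma 1.5). That theorem plays no part in hierarchy recovery, and we do not revisit it.

## 3 Problem formulation

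**Hierarchy and grades.** Let $\mathcal S^{(1)},\dots,\mathcal S^{(L)}$ be nested partitions of a finite sample set, from coarse to fine, where $\mathcal S^{(j)}$ has $K^{(j)}$ clusters. Fix breakpoints $0=\beta_0<\beta_1<\dots<\beta_L=1$, and write $\Delta_j=\beta_j-\beta_{j-1}$ and $\Delta_{\min}=\min_j\Delta_j$. Distinct samples $a,b$ have grade $g_{ab}=\beta_{m_{ab}}$, where $m_{ab}$ is the deepest level at which they share a cluster, or $0$ if there is none.

A set $E$ of constrained pairs *connects* a cluster if the pairs of $E$ inside that cluster form a connected graph on it.

**Assignments and recovery.** At level $j$, sample $a$ has a probability vector $q_a^{(j)}$ on $K^{(j)}$ labels. Its predicted label is $\widehat k_a^{(j)}=\arg\max_k q_{a,k}^{(j)}$, with ties broken in any fixed way. The composite relation is

$$
r_{ab}^{\mathrm{hier}}=\sum_{j=1}^{L}\Delta_j\,q_a^{(j)\top}q_b^{(j)}. \tag{1}
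$$

Level $j$ is *recovered* if its predicted labels induce the partition $\mathcal S^{(j)}$, that is, if they equal the true labels up to permutation. The predicted partitions are not assumed to be nested.

## 4 Random-level sampling

The breakpoints increase from $0$ to $1$, so they form a distribution function. Draw a level $J$ with $\Pr(J\le j)=\beta_j$, or equivalently $\Pr(J=j)=\Delta_j$. Given $J$, let each sample $a$ independently draw a label $Y_a$ from $q_a^{(J)}$. Let $M_a=\{Y_a\ne\widehat k_a^{(J)}\}$ be the event that this draw *misses* the predicted label. Directly from the definitions,

$$
g_{ab}=\Pr(J\le m_{ab}),\qquad
r_{ab}^{\mathrm{hier}}=\Pr(Y_a=Y_b),\qquad
\Pr(M_a)=\sum_{j=1}^{L}\Delta_j\Big(1-\max_k q_{a,k}^{(j)}\Big). \tag{2}
$$

The randomness is only a proof device. The results below are deterministic.

## 5 Theoretical analysis

We first state the recovery theorem, then a consequence of its new proof.

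**Hierarchy recovery.** The following is Theorem 5.4 of Anonymous (2026).

**Theorem 5.1** (Hierarchy recovery)**.** *Assume that:*

1. *at every level $j$, all $K^{(j)}$ labels occur as predicted labels;*
2. *$E$ connects every true cluster at every level;*
3. *$\max_k q_{a,k}^{(j)}\ge1-\epsilon_j$ for all $a$ and $j$, where $0\le\epsilon_j<1/2$;*
4. *$|r_{ab}^{\mathrm{hier}}-g_{ab}|\le\delta$ for all within-cluster pairs $(a,b)\in E$.*

*If $\delta+2\sum_{j=1}^L\Delta_j\epsilon_j<\Delta_{\min}$, then every level is recovered.*

The proof is in Appendix A.1 and relies only on Eq. (2). It also explains the form of the condition. Wrongly splitting a pair at the finest incorrect level $\ell$ removes probability $\Delta_\ell$ of agreement. Each of the two endpoints can restore at most $\sum_j\Delta_j\epsilon_j$ by missing its predicted label. Table 1 compares the two proofs.

Table 1: Steps of the original proof and their counterparts here.

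| Original proof | This proof |
|---|---|
| Lower bound on co-assignment for equal labels | Not needed |
| Upper bound on co-assignment for unequal labels | Absorbed in the union bound |
| Rounded composite relation and triangle inequalities | Not needed |
| Separate base case and induction step | One pair at one level |
| Splitting the composite into coarse, current, and fine sums | Probability of one event |
| Connectivity and cluster counting | Retained |

**Recovery without assumed decisiveness.** The union bound involves only the total miss probability of each endpoint. A single well-fitted pair of grade $1$ already controls that probability.

**Corollary 5.2** (Decisiveness from fit)**.** *Assume conditions 1 and 2 of Theorem 5.1, and suppose that every finest-level true cluster has at least two samples. If $r_{ab}^{\mathrm{hier}}\ge g_{ab}-\delta$ for all within-cluster pairs $(a,b)\in E$, and $3\delta<\Delta_{\min}$, then every level is recovered.*

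Appendix A.2 gives the proof. The factor $3$ does not depend on the number of levels. We do not claim that it is optimal.

## 6 Conclusion

Hierarchy grades and composite relations are probabilities of events in the same experiment. With this reading, the GDP recovery theorem follows from one wrongly split pair and one union bound.

The result keeps the limitations of the original theorem. It requires known cluster counts and constraints that connect every true cluster, and it does not show that training reaches assignments satisfying its hypotheses.

## A Theoretical details

### A.1 Proof of Theorem 5.1

*Proof.* Suppose some level is not recovered, and let $\ell$ be the finest such level.

**A wrongly split pair.** Some true cluster at level $\ell$ contains two predicted labels. Otherwise, by condition 1, the $K^{(\ell)}$ true clusters would map onto the $K^{(\ell)}$ labels, hence bijectively, and the level would be recovered. By condition 2, this cluster contains a pair $(a,b)\in E$ with $\widehat k_a^{(\ell)}\ne\widehat k_b^{(\ell)}$.

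Since $m_{ab}\ge\ell$, every level $j>m_{ab}$ is recovered, so the predicted labels of $a$ and $b$ differ there too. They can therefore agree only at levels $j\le m_{ab}$ with $j\ne\ell$.

**The union bound.** If the draws of $a$ and $b$ coincide and neither misses, then their predicted labels agree at level $J$. Hence

$$
\{Y_a=Y_b\}\ \subseteq\ \{J\le m_{ab},\ J\ne\ell\}\ \cup\ M_a\ \cup\ M_b .
$$

Taking probabilities and using Eq. (2),

$$
r_{ab}^{\mathrm{hier}}\ \le\ g_{ab}-\Delta_\ell+\Pr(M_a)+\Pr(M_b). \tag{3}
$$

By condition 3, each miss probability is at most $\sum_j\Delta_j\epsilon_j$. Thus $g_{ab}-r_{ab}^{\mathrm{hier}}\ge\Delta_{\min}-2\sum_j\Delta_j\epsilon_j>\delta$, contradicting condition 4. $\square$

### A.2 Proof of Corollary 5.2

*Proof.* The finest true cluster of any sample $a$ is connected and is not a singleton. It therefore contains a pair $(a,c)\in E$, and $g_{ac}=1$. Since each $q_c^{(j)}$ is a probability vector,

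$$
1-\delta\ \le\ r_{ac}^{\mathrm{hier}}\ \le\ \sum_{j=1}^L\Delta_j\max_k q_{a,k}^{(j)}\ =\ 1-\Pr(M_a).
$$

So every miss probability is at most $\delta$.

The derivation of Eq. (3) used only conditions 1 and 2. If some level were not recovered, it would give a within-cluster pair $(a,b)\in E$ with $g_{ab}-r_{ab}^{\mathrm{hier}}\ge\Delta_{\min}-2\delta>\delta$, a contradiction. $\square$
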